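# Universal Fixed Dimensional Encodings with Sparse Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fixed Dimensional Encodings (FDEs) of MUVERA turn sets of token vectors into single vectors whose inner product approximates Chamfer similarity. Query encodings are sparse, which makes scoring fast. The guarantee, however, covers only inputs chosen independently of the random seed. A union bound extends it to all documents of at most $m$ unit vectors in $\mathbb R^d$, but scoring then takes on the order of $md$ operations or more per query token, as brute force does.

We show that this factor of $m$ is unnecessary. There is one fixed encoding that approximates normalized Chamfer similarity to additive error $\varepsilon$ for *every* query of unit vectors and *every* such document. It has dimension $d\cdot m^{O(1/\varepsilon^2)}$ and $O(1+d\log(1/\varepsilon)/\log m)$ nonzero entries per query token. For fixed $\varepsilon\le1/8$, this sparsity is optimal at this dimension up to a constant factor. The construction uses tables of size exponential in $d$, so we also give an efficient one. For fixed $\varepsilon,\alpha>0$, it has polynomial dimension, polynomial-time encoders, and $d^{1+\alpha}\,\mathrm{polylog}(md)$ nonzero entries per query token. It draws one public random table, which with probability $0.99$ is correct for all inputs at once.

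## 1 Introduction

Late-interaction models such as ColBERT [2] represent a text by a set of token vectors and compare two texts by Chamfer similarity. MUVERA [1] reduces this comparison to one inner product, through randomized maps called Fixed Dimensional Encodings (FDEs). FDEs are *data-oblivious*, so they can be fixed before the first document arrives. Their query vectors are also *sparse*, so scoring a document reads few coordinates. This sparsity is the source of the provable speed-up over brute force in [1].

A deployed encoding is sampled once and then used indefinitely, and later documents and queries may depend on it. The analysis in [1] does not cover such inputs, and they can be harmful. Without inner projections, a few decoy tokens can lower the score of an exact match from $1$ to $0.6$ (§3). The standard repair is to add repetitions until a union bound covers all documents. For documents of $m$ tokens in $\mathbb R^d$, this takes about $md$ repetitions and erases the speed-up. We therefore ask:

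> Can one fixed FDE be correct on all inputs while its query sparsity does not grow with the document length?

**Contributions.** The answer is yes. We call an encoding *universal* if it is correct for all queries and all documents of at most $m$ tokens.

- There is a universal FDE of dimension $d\cdot m^{O(1/\varepsilon^2)}$ with $O(1+d\log(1/\varepsilon)/\log m)$ nonzero entries per query token (Theorem 2.1). This construction is not efficient.
- For fixed $\varepsilon$ and $\alpha$, one can sample in polynomial time an FDE that is universal with probability $0.99$. It has polynomial-time encoders and $d^{1+\alpha}\,\mathrm{polylog}(md)$ nonzero entries per query token (Theorem 2.2).
- For fixed $\varepsilon\le1/8$, the first construction has optimal sparsity up to a constant factor, and it stays optimal as the dimension is increased (Theorem 2.3).

### 1.1 Chamfer Similarity and the Universal Encoding Problem

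Throughout, $m,d\ge2$, $0<\varepsilon\le1/8$, and $\log$ is to base $2$. A *query* is a finite nonempty set $Q$ of unit vectors in $\mathbb R^d$. A *document* is a nonempty set $P$ of at most $m$ vectors in the unit ball $B^d$. Write

$$h_P(x)=\max_{p\in P}\langle x,p\rangle,\qquad \mathrm{NChamfer}(Q,P)=\frac1{|Q|}\sum_{q\in Q}h_P(q).$$

A *universal $\varepsilon$-FDE* of dimension $D$ is a pair of fixed maps $\mathbf F_{\rm q},\mathbf F_{\rm doc}$ into $\mathbb R^D$ such that

$$\Big|\frac1{|Q|}\langle \mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle-\mathrm{NChamfer}(Q,P)\Big|\le\varepsilon\qquad\text{for all queries }Q\text{ and documents }P.$$

It has *sparsity* $s$ if $\mathbf F_{\rm q}(Q)$ always has at most $s|Q|$ nonzero entries. A document can then be scored with $O(s|Q|)$ operations, against $O(md|Q|)$ for brute force. Running times assume unit-cost real arithmetic, rounding, table lookup and Gaussian sampling.

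### 1.2 Our Approach: Letting Each Token Choose Its Hash Functions

In MUVERA, all query tokens use the same hash functions. We instead keep a large pool of hash functions and let each discretized query token select a few of them. A document can still make the estimate wrong for some query tokens. However, among the exponentially many discretized tokens, it can do so for only polynomially many. The document encoder stores corrections for these exceptions in an extra block of coordinates, which queries also read sparsely.

The main obstacle to efficiency is finding the exceptions. Whether a hash function misleads a token depends on the token, so a direct search takes exponential time. We avoid the search with a test that involves only the document: a hash function passes if its underlying matrix preserves the inner products among the document's tokens. We prove that a token whose hash functions mostly pass is estimated correctly, provided these functions are combined in small groups. The exceptions are then among the tokens that select many failing functions. If the selection rule is a list-recoverable code, these tokens can be listed in polynomial time.

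### 1.3 Related Work on Worst-Case Guarantees

Jayaram [3] and Jayaram, Lin, Mirrokni and Woodruff [4] study the dimension of FDEs. For each fixed $\delta\in(0,1)$, sufficiently small $\varepsilon$ and $m\ge(1/\varepsilon)^{O_\delta(1)}$, the latter show that dimension $m^{\Omega_\delta(1/\varepsilon^{2-2\delta})}$ is necessary for some $d\le m^{O_\delta(1)}$. Our exponent $O(1/\varepsilon^2)$ is thus nearly optimal. Both papers obtain all-pairs upper bounds from [1] by a union bound, which is the baseline that we improve.

In near neighbor search, Kushilevitz, Ostrovsky and Rabani [5] tabulate answers for all short sketches and use repetition to cover every query for a fixed point set. Indyk [6] gives a deterministic $(3+\varepsilon)$-approximation in Hamming space; see [7, §3]. There the search structure is built for a given point set. Our query encoding must serve all point sets without seeing any of them. Methods for adaptive queries, such as [8], keep many sketches and sample a few with fresh coins, so each query may fail with small probability. A universal FDE uses no coins at query time.

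The closest precedent concerns exact matching. Buhrman, Miltersen, Radhakrishnan and Venkatesh [9] and Larsen et al. [10] build non-adaptive membership structures and dictionaries from expanders. Ta-Shma [11] uses list decoding to encode such structures efficiently. Our correction block is a real-valued version of their idea. It does not suffice alone, because one document token affects the scores of exponentially many query tokens.

We borrow several other tools. Shrinking a pool of seeds by sampling is due to Newman [12], and deriving a seed from the input follows Goldreich and Wigderson [13]. Our efficient selection rule is the Parvaresh–Vardy code [14], in the form given by Guruswami, Umans and Vadhan [15]. Lemma A.5 is the minimax argument for terminal embeddings [16, 17], applied in the reverse direction.

## 2 Universal Fixed Dimensional Encodings

Our query maps have the form $\mathbf F_{\rm q}(Q)=\sum_{q\in Q}f(q)$, so it suffices to approximate $h_P(q)$ for one token. We obtain error $O(\varepsilon)$ and rescale $\varepsilon$ at the end. Parameters are fixed in Appendix A.

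**Rounding.** Let $Y=(\varepsilon/\sqrt d)\mathbb Z^d\cap B^d$. Comparing volumes gives $|Y|\le N:=(6/\varepsilon)^d$. Rounding each coordinate toward zero sends a point of $B^d$ into $Y$ and moves it by at most $\varepsilon$. We round all tokens and then renormalize the query tokens. This changes $h_P(q)$ by at most $3\varepsilon$.

From now on, $P\subseteq Y$, and query tokens lie in the family $X$ of normalized nonzero grid points. Different grid points count as different members of $X$, even if their directions agree.

**Scores from SimHash.** For $G\in\mathbb R^{k\times d}$, the SimHash [18] of $x$ is $\mathrm{sgn}(Gx)\in\{\pm1\}^k$. We decode it with the usual linear estimator [19],

$$z(G,x)=\frac{\kappa}{k}\,G^{\top}\mathrm{sgn}(Gx),\qquad \kappa=\sqrt{\pi/2}.$$

Given $G$, the value $h_P(z(G,x))$ depends on only $k$ bits of information about $x$, so a document can tabulate it.

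**Token-Dependent Repetitions.** Our first construction has a pool $G_1,\dots,G_M$ and one coordinate for each pair $(\sigma,y)\in[M]\times\{\pm1\}^k$. In that coordinate, the document vector $F_0(P)$ holds $h_P(\frac\kappa kG_\sigma^\top y)$, clipped to $[-1,1]$. Each $x\in X$ has its own indices $\sigma_1(x),\dots,\sigma_R(x)$. The query vector $f_0(x)$ is the average of the $R$ basis vectors indexed by $(\sigma_j(x),\mathrm{sgn}(G_{\sigma_j(x)}x))$.

**Correcting Exceptions.** Let $\Gamma$ assign to each $x\in X$ a set of $t$ *cells* from a finite set $V$. We append the block $\chi(x)=\mathbf 1_{\Gamma(x)}/t$ to $f_0(x)$, and a block $v\in\mathbb R^V$ to $F_0(P)$. If $\Gamma$ is a good expander, $v$ can cancel the errors at a small set of tokens and barely affect all others (Lemma A.2).

**An Efficient Variant.** Our second construction uses the code of [14, 15] as $\Gamma$. This code assigns to $x$ distinct cells $w_1(x),\dots,w_R(x)\in V$. Each cell $w$ has its own Gaussian matrix $G_w$, and we put $A_w=G_w/\sqrt k$. Call $w$ *good for $P$* if

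$$|\langle A_wp,A_wp'\rangle-\langle p,p'\rangle|\le\varepsilon^2\qquad\text{for all }p,p'\in P, \tag{1}$$

and *bad* otherwise. Let $\tilde A_w=A_w$ for good cells and $\tilde A_w=0$ for bad cells.

We combine cells in groups of $L=\lceil4/\varepsilon^2\rceil$. For a tuple $\mathbf w=(w_1,\dots,w_L)\in V^L$, define

$$y_{\mathbf w}(x)=\frac{\big(\mathrm{sgn}(G_{w_1}x),\dots,\mathrm{sgn}(G_{w_L}x)\big)}{\sqrt{kL}},\qquad P_{\mathbf w}=\Big\{\frac{(\tilde A_{w_1}p,\dots,\tilde A_{w_L}p)}{2\sqrt L}:p\in P\Big\}.$$

These are a unit vector and, by (1), a document in dimension $kL$. This dimension is logarithmic in $md$, so we can afford to apply the first construction to them. Let $(f_{\rm in},F_{\rm in})$ be the resulting universal $\varepsilon$-FDE.

The vector $F_0(P)$ now has one block $F_{\rm in}(P_{\mathbf w})$ for each $\mathbf w\in V^L$. A fixed $L$-regular expander arranges the $R$ cells of $x$ into tuples $\mathbf w^1,\dots,\mathbf w^R$. We form $f_0(x)$ by adding $\frac{2\kappa}R f_{\rm in}(y_{\mathbf w^i}(x))$ to block $\mathbf w^i$, for each $i$. Finally, we append the correction block, using the same $\Gamma$.

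### 2.1 Theoretical Guarantees for Universal FDEs

The first construction trades dimension against sparsity.

**Theorem 2.1 (Universal FDEs).** *There is an absolute constant $C$ such that, for every integer $k\ge C\varepsilon^{-2}\log m$, there is a universal $\varepsilon$-FDE with*

$$D=d\cdot2^{O(k)},\qquad s=O\Big(1+\frac{d\log(1/\varepsilon)}{\varepsilon^2k}\Big).$$

*In particular, one can take $D=d\cdot m^{O(1/\varepsilon^2)}$ and $s=O(1+d\log(1/\varepsilon)/\log m)$.*

The second runs in polynomial time for fixed $\varepsilon$ and $\alpha$. Below, $\tilde O$ hides a fixed polynomial in $\log(md)$, $1/\varepsilon$ and $1/\alpha$.

**Theorem 2.2 (Efficient Universal FDEs).** *For every $\alpha\in(0,1]$, there are a random table and deterministic encoders using it which, with probability at least $0.99$, form a universal $\varepsilon$-FDE with*

$$D=(md/\varepsilon)^{O(1/(\alpha\varepsilon^2))},\qquad s=\tilde O(d^{1+\alpha}).$$

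*Sampling the table and computing $\mathbf F_{\rm doc}(P)$ take time $(md)^{\mathrm{poly}(1/\varepsilon)/\alpha}$. The nonzero entries of $\mathbf F_{\rm q}(Q)$ are computed in time $\tilde O(|Q|d^{2+\alpha})$.*

Fix a successful table. For every dataset of $n$ encoded documents and every query, the largest FDE inner product identifies a document whose normalized similarity is within $2\varepsilon$ of the best. The search takes time $\tilde O(|Q|(n+d)d^{1+\alpha})$, against $O(|Q|nmd)$ for brute force. Both the dataset and the query may be chosen with knowledge of the table.

Our lower bound allows arbitrary encoders, including query maps that are not sums over tokens.

**Theorem 2.3 (Sparsity Lower Bound).** *Let $\varepsilon\le1/8$, $d\ge300$, $k\ge1$ and $1\le\ell\le\min\{m,e^{d/64}\}$. In any universal $\varepsilon$-FDE of dimension at most $d\cdot2^k$, some query of $\ell$ tokens has an encoding with $\Omega(\ell d/k)$ nonzero entries.*

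Thus, for fixed $\varepsilon$, the sparsity $O(1+d/k)$ of Theorem 2.1 is optimal throughout its range of $k$.

## 3 Comparison with Existing Encodings

The factor of $m$ in the union bound reflects a real weakness of shared hash functions. Consider the construction of [1] without inner or final projections. In each repetition, a query token is scored against the centroid of the document tokens in its SimHash cluster, and empty clusters are filled with a document token. We average the scores over repetitions.

**Proposition 3.1.** *Fix any hyperplanes for this construction, with $R$ repetitions of $k\le d-2$ hyperplanes each. Suppose $R\le(m-1)\lfloor(d-2)/k\rfloor$. For every unit vector $q$, there is a document of at most $m$ unit vectors that contains $q$ but scores at most $0.6$ on the query $\{q\}$.*

*Proof.* Divide the repetitions into at most $m-1$ groups, each with at most $d-2$ hyperplanes. For each group, choose a unit vector $u$ orthogonal to $q$ and to the group's normals. The decoy $(q+\sqrt{24}\,u)/5$ has the same hash as $q$ in every repetition of the group. Let $P$ consist of $q$ and the decoys. In each repetition, the cluster of $q$ holds $q$ and some number $j\ge1$ of decoys. Its score is $(1+j/5)/(1+j)\le0.6$. ∎

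A one-token document of similarity $0.7$ is scored exactly, so it outranks this exact match. The table summarizes the costs for fixed $\varepsilon$ and $\alpha$, with $\log m\le d$.

| Method | Scoring cost per query token and document | Correct on all inputs | Polynomial-time encoders |
|---|---|---|---|
| Brute force | $O(md)$ | yes | not needed |
| MUVERA, for $n$ documents | $\mathrm{polylog}(mdn)$ | no | yes |
| MUVERA with a union bound over a net | $\Theta(md)$ repetitions | yes | yes |
| Theorem 2.1 | $O(d/\log m)$ | yes | no |
| Theorem 2.2 | $\tilde O(d^{1+\alpha})$ | yes | yes |

## 4 Conclusion

An FDE can be data-oblivious, sparse on queries, and correct on every input of bounded document length. For fixed accuracy, the optimal sparsity is $\Theta(1+d/\log m)$ at the smallest dimension given by Theorem 2.1. Polynomial-time encoders come within a factor $d^\alpha\,\mathrm{polylog}(md)$ of this.

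**Limitations.** These results are asymptotic, and we report no experiments. The polynomials in Theorem 2.2 have large degree, and its scoring cost beats brute force only when $m$ exceeds $d^\alpha\,\mathrm{polylog}(md)$. We give no efficient way to verify that a sampled table is successful. The optimal dependence of the sparsity on $\varepsilon$ remains open.

## References

[1] L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. arXiv:2405.19504, 2024.

[2] O. Khattab, M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. SIGIR, 2020.

[3] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[4] R. Jayaram, H. Lin, V. Mirrokni, D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

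[5] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.

[6] P. Indyk. Dimensionality reduction techniques for proximity problems. SODA, 2000.

[7] A. Andoni, P. Indyk, I. Razenshteyn. Approximate nearest neighbor search in high dimensions. arXiv:1806.09823, 2018.

[8] Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. NeurIPS, 2020.

[9] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh. Are bitvectors optimal? SIAM J. Comput., 2002.

[10] K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo, O. Zamir. Optimal non-adaptive cell probe dictionaries and hashing. arXiv:2308.16042, 2023.

[11] A. Ta-Shma. Storing information with extractors. Inform. Process. Lett., 2002.

[12] I. Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.

[13] O. Goldreich, A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. RANDOM, 2002.

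[14] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.

[15] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.

[16] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC, 2018.

[17] S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC, 2019.

[18] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

[19] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inform. Theory, 2013.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] E. Berlekamp. Factoring polynomials over large finite fields. Math. Comp., 1970.

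[22] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. Math. Comp., 1990.

[23] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS, 2015.

[24] M. B. Cohen. Ramanujan graphs in polynomial time. FOCS, 2016.

[25] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Missing Proofs from Section 2.1

We begin with two lemmas used in both constructions. A Gaussian matrix has independent $N(0,1)$ entries, and $\Gamma(U)=\bigcup_{x\in U}\Gamma(x)$.

**Lemma A.1 (SimHash Estimates).** *There is an absolute constant $c>0$ such that, for a Gaussian $G\in\mathbb R^{k\times d}$, every unit $x$ and every $p\in B^d$,*

$$\mathbb E\exp\big(ck\langle z(G,x)-x,p\rangle^2\big)\le2.$$

*Proof.* The number $\langle z(G,x),p\rangle$ is the mean of $k$ independent copies of $\xi=\kappa\,\mathrm{sgn}(\langle g,x\rangle)\langle g,p\rangle$, where $g$ is a standard Gaussian vector. Splitting $p$ into components parallel and orthogonal to $x$ gives $\mathbb E\xi=\langle x,p\rangle$. Since $|\xi|\le\kappa|\langle g,p\rangle|$, its subgaussian norm is $O(1)$. The centered mean therefore has subgaussian norm $O(k^{-1/2})$ [20, §2.6], which is the claim. ∎

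**Lemma A.2 (Corrections).** *Suppose $|\Gamma(x)|=t$ for all $x\in X$, and $|\Gamma(U)|\ge(1-\varepsilon)t|U|$ whenever $|U|\le2T$. Let $r:X\to[-H,H]$ be nonzero on at most $T$ points. Then there is $v\in\mathbb R^V$ with $|\langle\chi(x),v\rangle-r(x)|\le4\varepsilon H$ for every $x\in X$.*

*Proof.* Let $U$ initially be the support of $r$, and let $j$ be its size. We may assume $j\ge1$. While some $x\notin U$ has more than $2\varepsilon t$ cells in $\Gamma(U)$, add it to $U$. After $j$ additions, we would have $|U|=2j\le 2T$ and

$$|\Gamma(U)|<jt+j(1-2\varepsilon)t=(1-\varepsilon)t|U|,$$

which is impossible. So the process stops with $|U|<2T$.

For nonempty $U'\subseteq U$, at least $2|\Gamma(U')|-t|U'|\ge(1-2\varepsilon)t|U'|$ cells belong to exactly one member of $U'$. Hence some $x\in U'$ has at least $(1-2\varepsilon)t$ such cells. Starting from $U'=U$, write $r(x)$ in those cells, remove $x$ from $U'$, and repeat. No cell is written twice. Set all other entries of $v$ to zero.

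For $x\in U$, at most a $2\varepsilon$ fraction of its cells hold a value other than $r(x)$, so the error is at most $4\varepsilon H$. For $x\notin U$, we have $r(x)=0$, and at most a $2\varepsilon$ fraction of its cells are nonzero. ∎

**Proof of Theorem 2.1.** We make three random choices in turn.

*The pool.* Define

$$W(G,x,p)=\exp\big(ck\min\{4,\langle z(G,x)-x,p\rangle^2\}\big).$$

This variable lies in $[1,e^{4ck}]$ and has mean at most $2$ by Lemma A.1. Draw $M=\lceil2e^{8ck}\ln N\rceil$ independent Gaussian matrices. For fixed $(x,p)$, Hoeffding's inequality shows that the pool average of $W$ exceeds $3$ with probability at most $N^{-4}$. Thus, except with probability $N^{-2}$, the average is at most $3$ for all $(x,p)\in X\times Y$. Fix such a pool.

Let $\Delta(\sigma,x,P)$ be the absolute difference between $h_P(x)$ and the entry of $F_0(P)$ at $(\sigma,\mathrm{sgn}(G_\sigma x))$. Since $h_P(x)\in[-1,1]$, clipping gives

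$$\Delta(\sigma,x,P)\le\max_{p\in P}\min\{2,|\langle z(G_\sigma,x)-x,p\rangle|\}.$$

Consequently, for uniform $\sigma\in[M]$ and all $x,P$,

$$\mathbb E_\sigma\exp\big(ck\,\Delta(\sigma,x,P)^2\big)\le3m. \tag{2}$$

*The repetitions.* Let $R=\lceil6\ln N/(c\varepsilon^2k)\rceil$, and choose all indices $\sigma_j(x)$ independently and uniformly. Call $x$ *exceptional for $P$* if $|\langle f_0(x),F_0(P)\rangle-h_P(x)|>\varepsilon$. This forces $\sum_j\Delta(\sigma_j(x),x,P)^2>\varepsilon^2R$. For large enough $C$, we have $ck\varepsilon^2\ge2\ln(3m)$. By (2) and Markov's inequality, $x$ is exceptional with probability at most

$$(3m)^Re^{-ck\varepsilon^2R}\le e^{-ck\varepsilon^2R/2}\le N^{-3}.$$

For fixed $P$, these events are independent across $x$. So $P$ has $m$ or more exceptional tokens with probability at most $N^m\cdot N^{-3m}$. There are at most $N^m$ documents contained in $Y$. Except with probability $N^{-m}$, every one of them has fewer than $m$ exceptional tokens.

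*The expander.* Let $t=\lceil4\log N/(\varepsilon k)\rceil$, and let $V$ consist of $t$ parts of size $2m\cdot2^k$. Each $x$ independently picks a uniform cell in each part, and these cells form $\Gamma(x)$. Fix $U$ of size $j\le2m$ and reveal its $tj$ picks in order. Each repeats an earlier pick with conditional probability at most $2^{-k}$. Since $\varepsilon k\ge2$, more than $\varepsilon tj$ repeats occur with probability at most

$$2^{tj}\,2^{-k\varepsilon tj}\le2^{-k\varepsilon tj/2}\le N^{-2j}.$$

Hence the hypothesis of Lemma A.2 holds with $T=m$, except with probability $\sum_{j\ge1}N^{-j}$.

All three choices succeed with probability at least $1-3/N$. Given $P$, let $r(x)=h_P(x)-\langle f_0(x),F_0(P)\rangle$ on exceptional tokens, and $r(x)=0$ elsewhere. Apply Lemma A.2 with $H=2$. The corrected estimate has error at most $9\varepsilon$ on all of $X$, and at most $12\varepsilon$ once rounding is included.

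The sparsity is at most $R+t$. The dimension is $M2^k+2mt2^k=d\cdot2^{O(k)}$, because $m$ and $1/\varepsilon$ are at most $2^k$. Rescaling $\varepsilon$ completes the proof. ∎

We will also use the following consequence of this proof. For the least admissible $k$, the tables can be sampled and any document encoded in time $\mathrm{poly}(\varepsilon^{-d},m^{1/\varepsilon^2})$, by running through all of $X$. A query token is encoded by rounding and a table lookup.

### Parameters and codes for the efficient construction

Set

$$T=m^2\lceil3\log N\rceil,\qquad \beta=\big\lceil(\varepsilon^{-1}d\log m)^\alpha\big\rceil\ge2.$$

Let $b$ be the least integer with $\beta^b>4T/\varepsilon$, and let $R$ be the least prime with $R\ge2d\beta b/\varepsilon$. Put

$$V=\mathbb F_R^{\,b+1},\qquad k=\lceil C'\varepsilon^{-4}\log|V|\rceil,$$

where $C'$ is a large absolute constant. Then $b=O(\log(md/\varepsilon))$ and $R\le(\varepsilon^{-1}d\log m)^{O(1)}\le\beta^{O(1/\alpha)}$. Also $\beta^{b+1}\le4T\beta^2/\varepsilon$. It follows that

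$$R=\tilde O(d^{1+\alpha}),\qquad |V|=(md/\varepsilon)^{O(1/\alpha)},\qquad kL=O\big(\alpha^{-1}\varepsilon^{-6}\log(md/\varepsilon)\big). \tag{3}$$

Note also that $R\ge4d/\varepsilon\ge3\ln N$.

The grid point underlying $x\in X$ is $\varepsilon/\sqrt d$ times an integer vector with entries of magnitude at most $\sqrt d/\varepsilon<R/2$. Read this vector as the coefficients of a polynomial $\phi_x\in\mathbb F_R[Z]$ of degree less than $d$. The map $x\mapsto\phi_x$ is injective. Fix an irreducible $E\in\mathbb F_R[Z]$ of degree $d$, which can be found in time $\mathrm{poly}(R,d)$ [22]. Put $\phi_{x,i}=\phi_x^{\beta^i}\bmod E$. Identifying $[R]$ with $\mathbb F_R$, define

$$w_a(x)=\big(a,\phi_{x,0}(a),\dots,\phi_{x,b-1}(a)\big),\qquad \Gamma(x)=\{w_a(x):a\in\mathbb F_R\}.$$

**Fact A.3 ([14, 15]).**

1. *If $|U|\le\beta^b$, then $|\Gamma(U)|\ge\big(R-(d-1)(\beta-1)b\big)|U|\ge(1-\varepsilon)R|U|$.*
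2. *Let $1\le K\le\beta^b$ be an integer, and let $S\subseteq V$ satisfy $|S|<\varepsilon RK/2$. Fewer than $K$ tokens $x\in X$ satisfy $|\Gamma(x)\cap S|\ge\varepsilon R$. They can be listed deterministically in time $\mathrm{poly}(R,K)$.*

*Proof.* Part 1 is [15, Theorem 3.3]. We recall the standard argument for part 2 with our parameters. Let $j_0,\dots,j_{b-1}$ denote the base-$\beta$ digits of $j$. By linear algebra, find a nonzero polynomial

$$\Phi(Z,Z_0,\dots,Z_{b-1})=\sum_{j=0}^{K-1}c_j(Z)\prod_iZ_i^{j_i},\qquad \deg c_j<\varepsilon R/2,$$

that vanishes on $S$. One exists because there are $K\lceil\varepsilon R/2\rceil>|S|$ unknown coefficients. Since $E$ has no root in $\mathbb F_R$, we may divide out its powers and assume that it does not divide every $c_j$.

Suppose $|\Gamma(x)\cap S|\ge\varepsilon R$. Then $\Phi(Z,\phi_{x,0}(Z),\dots,\phi_{x,b-1}(Z))$ has at least $\varepsilon R$ roots and degree less than $\varepsilon R/2+d\beta b\le\varepsilon R$, so it is zero. Reducing modulo $E$ gives $\sum_jc_j\phi_x^j=0$ in the field $\mathbb F_R[Z]/(E)$. Thus $\phi_x$ is a root of a fixed nonzero polynomial of degree less than $K$. Its roots can be found deterministically in time $\mathrm{poly}(R,d,K)$ [21] and then checked one by one. ∎

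Next we specify how cells are grouped. An $L$-regular bipartite Ramanujan multigraph with $R$ vertices on each side exists and can be built in polynomial time [23, 24]. Its normalized biadjacency matrix has second singular value at most $2\sqrt{L-1}/L\le\varepsilon$. Let $a(i,1),\dots,a(i,L)$ be the neighbors of left vertex $i$. Applying the singular value bound to each coordinate gives the following.

**Fact A.4.** *For vectors $u_1,\dots,u_R$ with mean $\bar u$,*

$$\frac1R\sum_{i=1}^R\Big\|\frac1L\sum_{l=1}^Lu_{a(i,l)}-\bar u\Big\|_2^2\le\frac{\varepsilon^2}R\sum_{a=1}^R\|u_a\|_2^2.$$

The tuples used by a token $x$ are $\mathbf w^i=(w_{a(i,1)}(x),\dots,w_{a(i,L)}(x))$, for $i\in[R]$.

### Analysis of the efficient construction

Write $\|v\|_P=\max_{p\in P}|\langle v,p\rangle|$. This seminorm is at most $\|v\|_2$, and $|h_P(v)-h_P(v')|\le\|v-v'\|_P$.

A decoded vector $z(G_w,x)$ can be long, so Fact A.4 is not useful when applied to it directly. The next lemma shows that, at a good cell, the document cannot distinguish it from a short vector.

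**Lemma A.5 (Short Proxies).** *Let $w$ be good for $P$. For every unit $y\in\mathbb R^k$, there is $u\in B^d$ with $\|A_w^\top y-u\|_P\le\varepsilon$.*

*Proof.* Let $\mathcal K$ be the convex hull of $P\cup(-P)$. Every $v\in\mathcal K$ equals $\sum_p\lambda_pp$ with $\sum_p|\lambda_p|\le1$. Thus (1) gives $\|A_wv\|_2^2\le\|v\|_2^2+\varepsilon^2$, and so $\|A_wv\|_2\le\|v\|_2+\varepsilon$. By the minimax theorem,

$$\min_{u\in B^d}\|A_w^\top y-u\|_P=\min_{u\in B^d}\max_{v\in\mathcal K}\langle A_w^\top y-u,v\rangle=\max_{v\in\mathcal K}\big(\langle y,A_wv\rangle-\|v\|_2\big)\le\varepsilon.\qquad∎$$

**Lemma A.6 (The Table).** *With probability at least $1-2/N$, the matrices $G_w$ satisfy both of the following.*

1. *Every document $P\subseteq Y$ has fewer than $T$ bad cells.*
2. *For all $x\in X$ and $p\in Y$, we have $\frac1R\sum_{w\in\Gamma(x)}\langle z(G_w,x)-x,p\rangle^2\le\varepsilon^2$.*

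*Proof.* Fix $p,p'\in Y$. The number $\langle A_wp,A_wp'\rangle$ is the mean of $k$ independent variables with mean $\langle p,p'\rangle$ and subexponential norm $O(1)$. By Bernstein's inequality [20, §2.8], a given cell violates (1) for this pair with probability $2e^{-\Omega(\varepsilon^4k)}\le1/(2|V|)$. Let $j=\lceil3\log N\rceil$. By independence, $j$ or more cells do so with probability at most $|V|^j(2|V|)^{-j}\le N^{-3}$. Take a union bound over the at most $N^2$ pairs. A document has at most $m^2$ pairs, so part 1 fails with probability at most $1/N$.

For part 2, fix $x$ and $p$. The $R$ cells of $x$ are distinct, so their matrices are independent. By Lemma A.1 and Markov's inequality, the bound fails with probability at most $2^Re^{-ck\varepsilon^2R}\le e^{-R}\le N^{-3}$. A union bound over $(x,p)$ finishes the proof. ∎

We can now show that a test on the document alone identifies every token that might be estimated badly.

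**Lemma A.7 (Few Bad Cells Suffice).** *Assume part 2 of Lemma A.6, and that the inner encoding is a universal $\varepsilon$-FDE. For every $x\in X$ and document $P\subseteq Y$, we have $|\langle f_0(x),F_0(P)\rangle|\le3$. If fewer than $\varepsilon R$ cells of $x$ are bad for $P$, then*

$$|\langle f_0(x),F_0(P)\rangle-h_P(x)|\le9\varepsilon.$$

*Proof.* Let $z_a=z(G_{w_a(x)},x)$ if $w_a(x)$ is good, and $z_a=0$ otherwise. Put $z^i=\frac1L\sum_lz_{a(i,l)}$ and $\bar z=\frac1R\sum_az_a$. The definitions in §2 give

$$2\kappa\,h_{P_{\mathbf w^i}}\big(y_{\mathbf w^i}(x)\big)=h_P(z^i).$$

The inner guarantee therefore yields $|\langle f_0(x),F_0(P)\rangle|\le2\kappa(1+\varepsilon)\le3$, and also

$$\Big|\langle f_0(x),F_0(P)\rangle-\frac1R\sum_ih_P(z^i)\Big|\le2\kappa\varepsilon. \tag{4}$$

Now suppose that fewer than $\varepsilon R$ cells of $x$ are bad. Fix $p\in P$ and consider $\frac1R\sum_a|\langle z_a-x,p\rangle|$. Good cells contribute at most $\varepsilon$, by Lemma A.6 and Cauchy–Schwarz. Bad cells contribute at most $\varepsilon$, since $|\langle x,p\rangle|\le1$. Hence $\|\bar z-x\|_P\le2\varepsilon$.

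At a good cell $w=w_a(x)$, we have $z_a=\kappa A_w^\top y$ for the unit vector $y=\mathrm{sgn}(G_wx)/\sqrt k$. Lemma A.5 provides $u_a$ with $\|u_a\|_2\le\kappa$ and $\|z_a-u_a\|_P\le\kappa\varepsilon$. At a bad cell, $u_a=0$ has the same two properties. Define the averages $u^i$ and $\bar u$ in the same way as $z^i$ and $\bar z$. Then

$$\begin{aligned}\|z^i-x\|_P&\le\|z^i-u^i\|_P+\|u^i-\bar u\|_2+\|\bar u-\bar z\|_P+\|\bar z-x\|_P\\&\le\|u^i-\bar u\|_2+(2\kappa+2)\varepsilon.\end{aligned}$$

By Fact A.4 and Cauchy–Schwarz, the average of $\|u^i-\bar u\|_2$ over $i$ is at most $\kappa\varepsilon$. Thus $\frac1R\sum_i|h_P(z^i)-h_P(x)|\le(3\kappa+2)\varepsilon$. Together with (4), the total error is at most $(5\kappa+2)\varepsilon\le9\varepsilon$. ∎

**Proof of Theorem 2.2.** The table consists of $E$, the Ramanujan graph, the matrices $G_w$, and the tables of Theorem 2.1 in token dimension $kL$, at its smallest encoding dimension. Lemma A.6 fails with probability at most $2/48^2$, and the inner tables fail with probability at most $3/48^2$. So both succeed with probability more than $0.99$. Fix such an outcome.

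*Encoding a document.* Compute $F_0(P)$ and the set $S$ of bad cells. Since $|S|<T\le\varepsilon RT/2$, Fact A.3(2) with $K=T$ lists the tokens that have at least $\varepsilon R$ bad cells. There are fewer than $T$ of them. Set $r(x)=h_P(x)-\langle f_0(x),F_0(P)\rangle$ on this list and $r(x)=0$ elsewhere. Lemma A.7 gives $|r|\le4$.

Since $2T\le\beta^b$, Fact A.3(1) allows us to apply Lemma A.2 with $t=R$. Only one step in the proof of that lemma searches through $X$, namely finding a token with more than $2\varepsilon R$ cells in $\Gamma(U)$. Throughout that process,

$$|\Gamma(U)|\le2TR<\varepsilon R\beta^b/2.$$

So Fact A.3(2) with $K=\beta^b$ performs this step, which is needed at most $T$ times. The correction block is therefore computed in time $\mathrm{poly}(|V|)$.

*Error.* By Lemmas A.2 and A.7, the corrected estimate has error at most $9\varepsilon+16\varepsilon$ for every $x\in X$. Rounding adds $3\varepsilon$. Rescaling $\varepsilon$ gives a universal $\varepsilon$-FDE.

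*Costs.* The inner encoding has dimension $kL\cdot m^{O(1/\varepsilon^2)}$ and sparsity $\tilde O(1)$. By (3),

$$D=|V|^L\cdot kL\cdot m^{O(1/\varepsilon^2)}+|V|=(md/\varepsilon)^{O(1/(\alpha\varepsilon^2))},\qquad s=\tilde O(R)=\tilde O(d^{1+\alpha}).$$

Sampling the table and encoding a document take time polynomial in $|V|^L$, $m^{1/\varepsilon^2}$ and $\varepsilon^{-kL}$. This is $(md)^{\mathrm{poly}(1/\varepsilon)/\alpha}$.

For a query token, computing the polynomials $\phi_{x,i}$ takes time $\tilde O(d^2)$. Evaluating them takes $O(Rbd)$, computing the hashes takes $O(Rkd)$, and the inner lookups take $\tilde O(R)$. The total is $\tilde O(d^{2+\alpha})$. ∎

### The lower bound

**Proof of Theorem 2.3.** Take a maximal set of unit vectors with pairwise inner products at most $1/4$. The caps $\{x:\langle x,p\rangle\ge1/4\}$ around its members cover the sphere, and each has measure at most $e^{-d/32}$ [25, Lemma 2.2]. So the set has at least $e^{d/32}$ members. Choose $\ell$ disjoint groups of $g=\lfloor e^{d/64}\rfloor$ of them.

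Consider the $g^\ell$ queries that take one token from each group. Each shares more than $\ell/2$ tokens with at most $2^\ell g^{\ell/2}$ of these queries. A greedy choice gives a family $\mathcal Q$ in which distinct queries share at most $\ell/2$ tokens, and

$$|\mathcal Q|\ge(\sqrt g/2)^\ell\ge e^{\ell d/256},$$

where we used $d\ge300$. Since $\ell\le m$, every member of $\mathcal Q$ is also a document. For distinct $Q,Q'\in\mathcal Q$, we have $\mathrm{NChamfer}(Q,Q)=1$ and $\mathrm{NChamfer}(Q',Q)\le5/8$.

Associate with $Q$ its vector of scores

$$\rho(Q)=\Big(\tfrac1\ell\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle\Big)_{P\in\mathcal Q}.$$

In the maximum norm, these vectors have length at most $9/8$ and pairwise distances at least $1/8$.

Let $S\ge1$ be the largest number of nonzero entries of $\mathbf F_{\rm q}(Q)$ over $Q\in\mathcal Q$. The queries whose encodings are supported in a fixed set of $S$ coordinates have score vectors in a subspace of dimension at most $S$. In that subspace, the open balls of radius $1/16$ around them are disjoint and lie in a ball of radius $19/16$. So there are at most $19^S$ such queries. Summing over sets of coordinates,

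$$e^{\ell d/256}\le\binom DS19^S\le(19eD/S)^S.$$

Put $\lambda=\ell d/S$. Since $D\le d\cdot2^k$, taking logarithms gives $\lambda\le256\ln(19e\,\lambda\,2^k)$. Hence $\lambda=O(k)$, that is, $S=\Omega(\ell d/k)$. ∎
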